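\documentclass[12pt]{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\vd}{\,\mathrm{d}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathds{1}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}

\title{Fixed-design rates without ergodicity\\ for scalar diffusions and threshold CKLS processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

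\begin{document}
\maketitle

\noindent\textbf{Abstract.}
We consider a continuously observed, time-homogeneous, non-explosive scalar diffusion under the Engelbert--Schmidt conditions. We prove that its likelihood process, over any countable class of drifts with an envelope, satisfies the localized entropy bound of Gaussian regression with a least favourable fixed design. The constants are universal, and no ergodicity, recurrence or moment condition is needed. Penalized likelihood estimators therefore satisfy oracle inequalities at the fixed-design rates, in the norm given by the observed path. For threshold Chan--Karolyi--Longstaff--Sanders (CKLS) processes with a known bound on the coefficients, we deduce finite-sample guarantees on the number and the positions of the drift thresholds. A separate inequality gives such guarantees on a bounded window from $N$ observations with constant lag $\Delta$, provided that $\Delta\log N$ is small.

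\section{Introduction}

We study the estimation of the drift $\fb$ in the equation
\begin{equation}\label{sde}
X_t=X_0+\int_0^t\fb(X_s)\vd s+\int_0^t\fs(X_s)\vd B_s,\qquad t\ge0 .
\end{equation}
Our motivating example is the \emph{threshold CKLS} (T-CKLS) process, for which $\fb(x)=a(x)-b(x)x$ and $\fs(x)=\sigma(x)|x|^{\gamma(x)}$ with step functions $a,b,\sigma,\gamma$. It contains the Vasicek, Cox--Ingersoll--Ross and Black--Scholes models and their threshold versions.

Mazzonetto and Nieto~\cite{MN} prove asymptotic normality of drift estimators for this model. They assume known thresholds, ergodicity and finiteness of some moments. For discrete data with horizon $T$ and lag $\Delta$ they also need stationarity and $T\Delta\to0$. On interest rate data they choose the number of thresholds by repeated tests, and they leave the theory of this step open. Their samples cover four years, so it is also natural to ask what can be proved when ergodic averages are not to be trusted.

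Both questions meet the same obstacle. Fitting a drift is a regression problem in which the design points $X_t$ are produced by the noise itself. For a general Markov process, this feedback ruins the usual theory already for one unknown threshold (Remark~\ref{rem:chain}). Our main result is that, for a scalar diffusion, it costs only a universal constant factor, whatever the class of drifts.

Let us recall the closest work. The likelihood is governed by the martingales $M_t(f)=\int_0^tf(X_s)\vd B_s$. Barlow and Yor~\cite{BY} bound the supremum of Brownian local time, which amounts to taking indicators of half-lines for $f$. Van der Vaart and van Zanten~\cite{VZ} characterize the Donsker classes of a positive recurrent scalar diffusion. Aeckerle-Willems and Strauch~\cite{AS} give uniform concentration inequalities for stationary ergodic diffusions, with constants depending on the coefficients. Bounds for general families of stochastic integrals are in~\cite{Ni,CW}. The rate theorems of~\cite{Ni,vZ} use deterministic partitions of the model that are fine for the random norm of the problem; these are usually obtained from sup-norm entropy or from ergodicity. Model selection is treated under mixing in~\cite{CGR}, and pointwise estimation of a smooth drift with unknown long-time behaviour in~\cite{DHK}. For ergodic threshold diffusions, thresholds are estimated in~\cite{Ku,SC15} and tested in~\cite{SC17}, and their number is estimated in~\cite{Zh} for Ornstein--Uhlenbeck regimes. The volatility threshold of a null recurrent model is estimated in~\cite{BHR}.

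We now present our results.

In continuous time, put $\|f\|_t^2=\int_0^tf(X_s)^2\vd s$. Let $\cF$ be a class with envelope $G$, and let $D$ be its critical entropy level in Gaussian regression, for the worst design giving mass $H$ to $G^2$ (Definition~\ref{def}). Theorem~\ref{main} states that
\[
|M_t(f)|\le\|f\|_t\sqrt{\Xi D}+\Xi D\qquad\text{for all }f\in\cF\text{ and all $t$ with }\|G\|_t^2\le H,
\]
where $\Xi$ has a universal exponential tail. The main point is the random factor $\|f\|_t$. A bound on $\sup_f|M_T(f)|$ alone is typically of order $\sqrt T$, and yields a mean squared error of order $T^{-1/2}$ at best. The localized bound yields the regression rates (Theorem~\ref{oracle}). For instance, it gives $T^{-2/3}$, with no logarithm, for bounded monotone drifts when $\fs$ is bounded. For T-CKLS processes with coefficients bounded by a known constant, Theorem~\ref{count} gives a rule that, at any prescribed confidence level, does not overestimate the number of drift thresholds. It locates every threshold near which the path has spent enough time.

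For equally spaced observations, Proposition~\ref{scan} is a universal inequality of the same kind for indicators of intervals. From it, Theorem~\ref{disc} counts and locates the drift thresholds lying in a bounded window. The condition $T\Delta\to0$ is replaced by the smallness of $\Delta\log N$.

There are three limitations. General classes are treated only in continuous time. The universal constants are not computed. For finite-dimensional models $D$ contains a factor $\log T$, so in the ergodic case we locate a jump within $\log T/T$, whereas the rate $1/T$ is available when the number of thresholds is known~\cite{Ku,SC15}.

\paragraph{Outline.} Section~\ref{sec:frame} fixes the model and the measure of complexity. Sections~\ref{sec:cont} and~\ref{sec:disc} treat continuous and discrete observations. Appendix~\ref{app:tools} lists the classical facts that we use, and Appendix~\ref{app:proofs} contains the longer proofs. The letters $c,C,C_0,C_1,\dots$ denote positive universal constants; $c$ and $C$ may change from line to line.

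\section{The framework: model, contrasts and complexity}\label{sec:frame}

\subsection{The model}

We work on a filtered space $(\Omega,(\mathcal G_t),\PP)$ with the usual conditions, on which $B$ is a Brownian motion and $X$ solves~\eqref{sde}. The law of $X_0$ is arbitrary. As in~\cite{MN}, a T-CKLS process has finitely many positive thresholds, $X_0>0$, $\sigma_j>0$, $\gamma_j\in[0,1]$, and $\gamma_0\in\{0\}\cup[1/2,1]$ in the lowest regime. One requires $a_0>0$ if $\gamma_0\in[1/2,1)$, and $a_0\ge0$ if $\gamma_0=1$. Our standing assumption is the following.
\begin{itemize}
\item[$\mathbf{(D)}$] Either $X$ stays for all time in an open interval on which $\fs>0$ and $(1+|\fb|)/\fs^2$ is locally integrable, or $X$ is a T-CKLS process with $\gamma_0=1/2$ and $0<2a_0<\sigma_0^2$.
\end{itemize}
In the second case $0$ is instantaneously reflecting. Every other T-CKLS process falls under the first case~\cite[Appendix A]{MN}.

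A \emph{drift threshold} is a threshold across which $(a,b)$ changes, and $d$ is the number of drift thresholds. At such a point $r$, we write $\delta_r$ for the jump of $\fb$ and $\delta_r'$ for the jump of its slope. Thus $(\delta_r,\delta'_r)\neq(0,0)$.

\subsection{Likelihood and quasi-likelihood}

Fix a Borel weight $w\ge0$ with $w\fs^2\le1$. For a candidate drift $\beta$, set
\begin{equation}\label{contrast}
|\beta|_t^2=\int_0^t(w\beta^2)(X_s)\vd s,\qquad
\cL_t(\beta)=\int_0^t(w\beta)(X_s)\vd X_s-\frac12|\beta|_t^2 .
\end{equation}
The choice $w=\fs^{-2}$ gives the Girsanov log-likelihood. A constant $w$ gives a multiple of the quasi-likelihood of~\cite{SC15,MN}. When the norms involved are finite,
\begin{equation}\label{basic}
\cL_t(\beta)-\cL_t(\beta')=M_t\big(w\fs(\beta-\beta')\big)-\frac12|\beta-\fb|_t^2+\frac12|\beta'-\fb|_t^2 .
\end{equation}

\subsection{About our assumption on the size of a class}

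For a measure $\nu$, let $\|\cdot\|_\nu$ be the norm of $L^2(\nu)$ and let $\xi_\nu$ be the centered Gaussian process with covariance $\int fg\vd\nu$. This is the noise of a regression with fixed design $\nu$.

\begin{definition}\label{def}
Let $\cF$ be a countable class of Borel functions with $|f|\le G$, and let $H\ge1$. A number $D\ge\log(eH)$ is a \emph{fixed-design bound} for $(\cF,G,H)$ if the following holds. For every measure $\nu$ with $\|G\|_\nu^2\le H$, the class $\cF$ can be split into at most $e^D$ cells, each satisfying
\[
\sup_{f,g\in\text{cell}}\|f-g\|_\nu\le\sqrt D,\qquad \EE\sup_{f\in\text{cell}}\xi_\nu(f)\le D .
\]
\end{definition}

The diffusion does not enter this definition. A fixed-design bound remains valid for subclasses, and when $\cF$ and $G$ are composed with a Borel map or multiplied by a common function (with $G$ taken in absolute value).

Suppose that, for every $\nu$ and $\varepsilon\in(0,1]$, at most $e^{\mathcal H(\varepsilon)}$ balls of radius $\varepsilon\|G\|_\nu$ cover $\cF$. Dudley's entropy integral then gives the usual values:
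\begin{equation}\label{examples}
\begin{aligned}
\mathcal H(\varepsilon)&=v\log(A/\varepsilon),&& v\ge1,\ A\ge e:& D&=Cv\log(AH),\\
\mathcal H(\varepsilon)&=(A/\varepsilon)^{p},&& 0<p<2,\ A\ge1:& D&=C(p)\,(A^2H)^{p/(2+p)} .
\end{aligned}
\end{equation}
The first line covers Vapnik--Chervonenkis classes. The second, with $p=1$, covers bounded monotone functions~\cite[Theorems 2.6.7 and 2.7.5]{VW}. Neither sup-norm entropy nor bracketing is required.

\section{Estimation from continuous time observations}\label{sec:cont}

\subsection{The main inequality}

\begin{theorem}\label{main}
Assume $\mathbf{(D)}$. Let $H\ge1$, and let $G$ be a Borel function with $\|G\|_t<\infty$ a.s.\ for all $t$. Let $(\cF_m)$ be a finite or countable family of countable classes with envelope $G$. Let $D_m$ be a fixed-design bound for $(\cF_m,G,H)$, and assume $\sum_me^{-D_m}\le1$. Then there is a random variable $\Xi\ge0$ with
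\[
\PP(\Xi>z)\le2e^{-z/C_0},\qquad z\ge0,
\]
such that a.s., for all $m$, all $f\in\cF_m$ and all $t$ with $\|G\|_t^2\le H$,
\begin{equation}\label{mainineq}
|M_t(f)|\le\|f\|_t\sqrt{\Xi D_m}+\Xi D_m .
\end{equation}
The constant $C_0\ge1$ is universal.
\end{theorem}

\begin{remark}[Regression is a limiting case]
Let $Y$ be an ergodic diffusion with invariant law $\pi$, and let $X_t=Y_{nt}$. Fix finitely many bounded $f$. By the ergodic theorem and the martingale central limit theorem, the pairs $(M_T(f),\|f\|_T)$ converge jointly in law to $(\xi_\nu(f),\|f\|_\nu)$ as $n\to\infty$, where $\nu=T\pi$. So a bound that holds for all diffusions cannot improve on the one for Gaussian regression with such designs.
\end{remark}

\begin{remark}[The Markov property is not enough]\label{rem:chain}
The following example is standard in sequential learning, see~\cite{RST}. Let $X_0=0$ and $X_{i+1}=X_i+2^{-i-1}\epsilon_{i+1}$, with independent random signs $\epsilon_i$. This chain is time-homogeneous, since $X_i$ determines $i$. For $i<n$ we have $X_i<X_n$ exactly when $\epsilon_{i+1}=1$. Hence $\sup_r\sum_{i<n}\one_{X_i<r}\,\epsilon_{i+1}$ is about $n/2$. The analogue of~\eqref{mainineq} would bound it by a multiple of $\sqrt{n\log n}$.
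\end{remark}

\subsection{Oracle inequalities}

Let $(\cB_m)$ be countable classes of candidate drifts with $\sqrt w\,|\beta|\le G$. We do not assume that $\fb$ belongs to any of them. Given $\alpha\in(0,1)$, put $\Lambda=6C_0\log(e/\alpha)$.

\begin{theorem}\label{oracle}
Assume $\mathbf{(D)}$, and that $\|G\|_t$ and $|\fb|_t$ are a.s.\ finite for all $t$. Let $D_m$ be a fixed-design bound for $(\sqrt w\,\cB_m,G,H)$, with $\sum_me^{-D_m}\le1$. There is a variable $\Xi$ with the tail of Theorem~\ref{main} such that the following holds a.s., for all $t$ with $\|G\|_t^2\le H$.
\begin{enumerate}[(a)]
\item If $\hat\beta$ maximizes $\cL_t$ over $\cB_m$ up to an error of $1$, then
\[
|\hat\beta-\fb|_t^2\le3\inf_{\beta\in\cB_m}|\beta-\fb|_t^2+48\,\Xi D_m+4 .
\]
\item If $\hat\beta$ maximizes $\cL_t(\beta)-\Lambda D_m$ over all $m$ and $\beta\in\cB_m$ up to an error of $1$, then on the event $\{6\Xi\le\Lambda\}$, which has probability at least $1-\alpha$,
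\[
|\hat\beta-\fb|_t^2\le\inf_m\inf_{\beta\in\cB_m}\big(3|\beta-\fb|_t^2+8\Lambda D_m\big)+4 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The argument is the usual one in model selection~\cite{Ma}. Consider the classes $w\fs(\cB_m-\cB_{m'})$, with envelope $2G$ and with $4H$ in place of $H$. Given a measure $\nu$, take the cells of $\sqrt w\,\cB_m$ and $\sqrt w\,\cB_{m'}$ for the measure $w\fs^2\nu$, and form their differences. This shows that $2(D_m+D_{m'})$ is a fixed-design bound. By Theorem~\ref{main}, for $\beta\in\cB_m$ and $\beta'\in\cB_{m'}$, the martingale in~\eqref{basic} is at most $\frac18|\beta-\beta'|_t^2+6\Xi(D_m+D_{m'})$. Therefore
\begin{equation}\label{star}
\cL_t(\beta)-\cL_t(\beta')\le-\frac14|\beta-\fb|_t^2+\frac34|\beta'-\fb|_t^2+6\Xi(D_m+D_{m'}) .
\end{equation}
Both claims follow by taking $\beta=\hat\beta$.
\end{proof}

For example, let $\fs\le K$ and let $\fb$ be nonincreasing with $|\fb|\le K$, where $K$ is an integer. Take $w=K^{-2}$, $G=1$ and $H=T\ge1$. Let the model consist of the nonincreasing step functions bounded by $K$, with rational values and jump points. Then~\eqref{examples} and (a) give
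\[
\EE\Big[\frac1T\int_0^T(\hat\beta-\fb)^2(X_s)\vd s\Big]\le CK^2\,T^{-2/3},
\]
whether $X$ is ergodic, null recurrent or transient.

\subsection{Number and positions of the thresholds}

Let $X$ be a T-CKLS process, and suppose that an integer $K$ is known with
\begin{equation}\label{K}
|a_j|,\ |b_j|,\ \sigma_j\le K\qquad\text{for all }j .
\end{equation}
Nothing else is assumed to be known. We use the weight $w(x)=K^{-2}(1+|x|)^{-2}$, which is allowed even when the Girsanov likelihood is not defined.

Let $\cB_k$ be the class of drifts $a(x)-b(x)x$ with at most $k$ thresholds, rational parameters, and $|a|,|b|\le K$. We check in Appendix~\ref{pf:count} that $D_k=C_1(k+1)\log(eT)$ is a fixed-design bound for $(\sqrt w\,\cB_k,1,T)$. With $\cL^*_k=\sup_{\cB_k}\cL_T$, define, in the manner of Lepski's method,
\[
\hat d=\min\{k\ge0:\ \cL_l^*-\cL_k^*\le2\Lambda D_l\ \text{ for all }l>k\} .
\]
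Choose $\hat\beta\in\cB_{\hat d}$ with $\cL_T(\hat\beta)\ge\cL^*_{\hat d}-1$. Finally, let $\lambda_T(J)$ be the essential infimum over an interval $J$ of the Lebesgue density of the measure $A\mapsto\int_0^T(w\one_A)(X_s)\vd s$.

\begin{theorem}\label{count}
Let $T\ge1$ and let $X$ be a T-CKLS process satisfying~\eqref{K}. With probability at least $1-\alpha$, the following statements all hold.
\begin{enumerate}[(a)]
\item $\hat d\le d$ and $|\hat\beta-\fb|_T^2\le20\Lambda D_d$.
\item Let $r$ be the only drift threshold in $J=(r-u,r+u)$. If
\begin{equation}\label{visible}
\lambda_T(J)\,\big(\delta_r^2\,u+\delta_r'^{\,2}\,u^3\big)>C\Lambda D_d,
\end{equation}
then $\hat\beta$ has a threshold in $J$.
\item If there are $d$ disjoint intervals as in (b), then $\hat d=d$.
\end{enumerate}
\end{theorem}

Condition~\eqref{visible} involves only the time that the path has actually spent near $r$. When $\lambda_T(J)$ is of order $T$, as in the ergodic case, a jump is located within $O(\log T/T)$ and a kink within $O((\log T/T)^{1/3})$.

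\subsection{Key elements of the proof}

At a first passage time, the Ray--Knight theorem writes the local time as $Z=|\phi|^2$, where $\phi$ is a planar Brownian motion indexed by the level. Then $M(f)$ is a quadratic form in $\phi$. We subtract an independent copy, with local time $Z'$, and rotate the pair. This makes the difference a sum of two conditionally Gaussian terms, to which fixed-design theory applies. The rotation is the classical way of decoupling Gaussian chaos~\cite{PG}.

The difficulty is that the resulting bound involves the norm of $f$ under both $Z$ and $Z'$. A function chosen from the data can be small for $Z$ and large for $Z'$. Nor can $Z$ be compared with its mean, since $Z_u/u$ is neither bounded above nor bounded away from zero. We prove that every function of the class that is small for $Z$ is also small for $Z'$ \emph{with probability at least $e^{-CD}$}. This suffices, because the conditional Gaussian bounds fail with a still smaller probability. The proof combines a truncation, in the spirit of the small-ball method~\cite{Me}, with the positive association of $Z$.

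We then pass from first passage times to all times, and conclude by an iteration based on the strong Markov property, as in Davis's proof of the Barlow--Yor inequalities~\cite{Da}.

\section{Estimation from discrete observations}\label{sec:disc}

We now observe $X$ at the times $t_i=i\Delta$, $0\le i\le N$. For an interval $J$, let $n(J)$ be the number of $i<N$ with $X_{t_i}\in J$. Put $\Lambda_N=\log(eN/\alpha)$.

\subsection{An inequality valid at every lag}

Sampling destroys the Ray--Knight structure. For intervals, however, the behaviour in Remark~\ref{rem:chain} still cannot occur.

\begin{prop}\label{scan}
Assume $\mathbf{(D)}$, and let $\Delta>0$ and $N\ge1$ be arbitrary. Let $\epsilon_{i+1}$ be $\mathcal G_{t_{i+1}}$-measurable, with $\EE[e^{s\epsilon_{i+1}}\mid\mathcal G_{t_i}]\le e^{s^2/2}$ for all real $s$. With probability at least $1-\alpha$, every interval $J$ satisfies
\[
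\Big|\sum_{i<N}\one_J(X_{t_i})\,\epsilon_{i+1}\Big|\le C_2\big(\sqrt{n(J)\Lambda_N}+\Lambda_N\big).
\]
\end{prop}

\subsection{Number and positions of the thresholds}

Assume~\eqref{K}, and set $K'=K(K+2)$, $\eta=4K'\sqrt{\Delta\Lambda_N}$ and $Y_i=(X_{t_{i+1}}-X_{t_i})/\Delta$. A closed interval $J\subset[-K,K]$ is \emph{rejected} if no affine function $\ell$ satisfies, for all subintervals $J'$ of $J$,
\begin{equation}\label{test}
\Big|\sum_{i<N}\one_{J'}(X_{t_i})\big(Y_i-\ell(X_{t_i})\big)\Big|\le\frac{2eC_2K'}{\sqrt\Delta}\big(\sqrt{n(J')\Lambda_N}+\Lambda_N\big).
\end{equation}
Let $\hat d_N$ be the largest number of rejected intervals at mutual distances greater than $2\eta$. The form of this rule comes from change-point analysis~\cite{FMS,Fr}.

\begin{theorem}\label{disc}
Let $X$ be a T-CKLS process satisfying~\eqref{K}, and assume $\eta\le1$. With probability at least $1-\alpha$, the following statements both hold.
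\begin{enumerate}[(a)]
\item Every rejected interval is within distance $\eta$ of a drift threshold. In particular, $\hat d_N\le d$.
\item Let $r$ be a drift threshold and $u>4\eta$, with $J=[r-u,r+u]\subset[-K,K]$ and no other drift threshold within $2u$ of $r$. Let $n$ be the smallest of the counts $n(J')$ for the four intervals $r\pm[u/4,u/2]$ and $r\pm[3u/4,u]$. Then $J$ is rejected if
\[
|\delta_r|+|\delta'_r|\,u>C(K)\Big(\sqrt{\frac{\Lambda_N}{n\Delta}}+\Delta\Big),
\]
where $C(K)$ depends only on $K$.
\end{enumerate}
\end{theorem}

Fix a process whose drift thresholds lie in $(-K,K)$, and take $\alpha=1/N$. Suppose that $\Delta\log N\to0$, and that $\Delta\,n(J)/\log N\to\infty$ in probability for every nondegenerate interval $J$ close to a drift threshold. Applying (b) with a small fixed $u$ gives $\PP(\hat d_N=d)\to1$.

\appendix
\section{Appendix: Classical tools}\label{app:tools}

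We write $\tau_y$ for the hitting time of $y$, and $L^y_t$ for Brownian local time.

\begin{enumerate}[label=(T\arabic*)]
\item \emph{Exponential inequality.} A continuous local martingale $N$ with $N_0=0$ satisfies $\PP(\exists t:|N_t|>u,\ \langle N\rangle_t\le v)\le2e^{-u^2/(2v)}$.

\item \emph{Generic chaining} (\cite[Theorem 3.2]{Di} and the majorizing measure theorem~\cite{Ta}). Let $(Y_f)$ be a finite family of random elements of a normed space, with $\PP(\|Y_f-Y_g\|>u\|f-g\|_\nu)\le2e^{-u^2/2}$. For $y\ge1$, with probability at least $1-e^{-y}$,
\[
\max_{f,g}\|Y_f-Y_g\|\le C\Big(\EE\max_f\xi_\nu(f)+\sqrt y\,\max_{f,g}\|f-g\|_\nu\Big).
\]

\item \emph{Ray--Knight theorem}~\cite[Chapter XI]{RY}. Let $W$ be a Brownian motion from $x<y$, and let $Z_u=L^{y-u}_{\tau_y}$. On $[0,y-x]$, $Z$ is a two-dimensional squared Bessel process from $0$. Afterwards it is a continuous nonnegative martingale. For bounded Borel $f$ supported in $[x,y]$,
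\[
\int_0^{\tau_y}f(W)\vd W=-\frac12\int_0^{y-x} f(y-u)\vd(Z_u-2u),\qquad
\int_0^{\tau_y}f(W)^2\vd s=\int_0^{y-x} f(y-u)^2Z_u\vd u .
\]
The first identity is Tanaka's formula for step functions, and extends by $L^2$ isometry.

\item \emph{Association.} The transition laws of a squared Bessel process $Z$ increase stochastically with the starting point. Its finite-dimensional vectors are thus increasing functions of independent uniform variables. They are therefore associated, and association passes to weak limits~\cite{EPW}. Call $\{\Phi(Z)\le v\}$ a \emph{decreasing event} if $\Phi$ is nondecreasing and continuous for the uniform norm. Then $\PP(\bigcap E_i)\ge\prod\PP(E_i)$ for finitely many decreasing events.

\item \emph{Time change}~\cite{IM,RY}. Under $\mathbf{(D)}$, one can realize $(X,B)$ as $X_t=k(W_{\mathsf T_t})$ and $B_t=\int_0^{\mathsf T_t}h(W)\vd W$. Here $W$ is a Brownian motion, $\mathsf T$ is a continuous time change, and $k,h$ are Borel functions. If $S$ is the scale function, then $k=S^{-1}$ and $h=1/(S'\fs)\circ k$ on the range of $S$, with $h=0$ elsewhere. In the reflecting case one takes $S(0)=0$ and $k=S^{-1}(|\cdot|)$, and multiplies $h$ by the sign function.

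\item \emph{Transition densities}~\cite[Section 4.11]{IM}. The process $X$ has a symmetric density $p_t(x,y)$ with respect to its speed measure $\mathsf m$, which has no atoms. The map $t\mapsto p_t(y,y)$ is nonincreasing, and $p_t(x,y)^2\le p_t(x,x)p_t(y,y)$. The function $g(x,y)=\int_0^\infty e^{-t/T}p_t(x,y)\vd t$ satisfies $g(x,y)=\EE_x[e^{-\tau_y/T}]\,g(y,y)$.
\end{enumerate}

\section{Appendix: Proofs}\label{app:proofs}

Put $\omega(\rho,z)=\rho\sqrt z+z$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{subadd}
\omega(\rho_1,z_1)+\omega(\rho_2,z_2)\le\omega\Big(\sqrt{\rho_1^2+\rho_2^2},\ z_1+z_2\Big).
\end{equation}
In Sections~\ref{pf:dom} and~\ref{pf:bessel}, $\cF$ is a finite class, $D$ is a fixed-design bound for $(\cF,G,H)$, and $\kappa,x\ge1$.

\subsection{Martingales dominated by a fixed design}\label{pf:dom}

\begin{lemma}\label{dom}
Let $\nu$ be a deterministic measure with $\|G\|_\nu^2\le\kappa H$. Let $N(f)$, $f\in\cF$, be continuous local martingales from $0$ with $\langle N(f)\rangle_\infty\le\|f\|_\nu^2$ and $\langle N(f)-N(g)\rangle_\infty\le\|f-g\|_\nu^2$. With probability at least $1-e^{-x}$, for all $t$ and $f$,
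\[
|N_t(f)|\le\omega\big(\langle N(f)\rangle_t^{1/2},\ C\kappa(D+x)\big).
\]
\end{lemma}

\begin{proof}
Apply Definition~\ref{def} to $\nu/\kappa$. We get at most $e^D$ cells, with $\nu$-diameter at most $\sqrt{\kappa D}$ and Gaussian width at most $\sqrt\kappa D$. Choose one representative in each cell.

By (T1), we may use (T2) in each cell, with the supremum norm in $t$ and $y=D+x+1$. So, with probability at least $1-e^{-x-1}$, every $f$ and its representative $g$ satisfy $\sup_t|N_t(f)-N_t(g)|\le C\kappa(D+x)$.

Next apply (T1) to each representative, with $v=2^j$ for $0\le j\le\lceil\log_2(\kappa H)\rceil$. Recall that $\log H\le D$. With probability at least $1-e^{-x-1}$, for all $g$ and $t$,
\[
|N_t(g)|^2\le C\kappa(D+x)\max\big(\langle N(g)\rangle_t,1\big).
\]
It remains to note that $\langle N(g)\rangle_t^{1/2}\le\langle N(f)\rangle_t^{1/2}+\sqrt{\kappa D}$.
\end{proof}

\subsection{The key result: localization for a squared Bessel design}\label{pf:bessel}

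Let $\phi$ be a planar Brownian motion on $[0,1]$ started at $0$, and let $Z=|\phi|^2$. For bounded Borel $f$ on $[0,1]$, set
\[
Q(f)=\int_0^1f(u)\,\phi_u\cdot\mathrm d\phi_u=\frac12\int_0^1f(u)\vd(Z_u-2u),\qquad \|f\|_Z^2=\int_0^1f(u)^2Z_u\vd u .
\]
We use the same notation for norms with other weights, in particular $\tilde Z_u=\min(Z_u,u)$. Let $\mu(\mathrm du)=u\vd u$. Then $\|f\|_{\tilde Z}\le\min(\|f\|_Z,\|f\|_\mu)$ and $\EE\|f\|_Z^2=2\|f\|_\mu^2$.

The first lemma says that truncating $Z$ hardly changes small-ball probabilities.

\begin{lemma}\label{ball}
Let $g$ be bounded, $\rho>0$ and $y\ge1$. If $\PP(\|g\|_{\tilde Z}\le\rho)\ge e^{-y}$, then $\PP(\|g\|_Z\le C\rho)\ge e^{-Cy}$.
\end{lemma}

\begin{proof}
For $k\ge0$, let $I_k=(2^{-k-1},2^{-k}]$, $v_k=\|g\one_{I_k}\|_\mu^2$ and $E_k=\{Z_u\ge u\text{ for all }u\in I_k\}$. By scaling and stochastic monotonicity, $E_k$ has conditional probability at least $c$ given $(Z_u)_{u\le2^{-k-2}}$. Moreover $\|g\|^2_{\tilde Z}\ge\sum_kv_k\one_{E_k}$.

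Put $s=y/\rho^2$. Keeping only the indices $k$ of one parity and conditioning successively, we get
\[
e^{-2y}\le\EE\,e^{-s\|g\|^2_{\tilde Z}}\le\prod_{k\text{ of that parity}}\big(1-c(1-e^{-sv_k})\big).
\]
This holds for both parities, so $\sum_k\min(sv_k,1)\le Cy$. Call $k$ \emph{large} if $sv_k>1$, and \emph{small} otherwise. There are at most $Cy$ large indices, and $\sum_{k\text{ small}}v_k\le C\rho^2$.

Now consider the following decreasing events:
\begin{itemize}
\item $\{\|g\|_{\tilde Z}\le\rho\}$, of probability at least $e^{-y}$;
\item for each large $k$, $\{Z_u\le Cu\text{ on }I_k\}$, of probability at least $1/2$ by scaling;
\item $\{\sum_{k\text{ small}}\|g\one_{I_k}\|_Z^2\le4\sum_{k\text{ small}}v_k\}$, of probability at least $1/2$.
\end{itemize}
By (T4), their intersection has probability at least $e^{-Cy}$. On it, $Z\le C\tilde Z$ on every $I_k$ with $k$ large. Hence $\|g\|_Z^2\le C\|g\|^2_{\tilde Z}+4\sum_{k\text{ small}}v_k\le C\rho^2$.
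\end{proof}

\begin{prop}\label{bessel}
Let $G$ be bounded on $[0,1]$, with $\|G\|_\mu^2\le\kappa H$. Then
\[
\PP\Big(\|G\|_Z^2\le\kappa H\ \text{ and }\ |Q(f)|>\omega\big(\|f\|_Z,\ C\kappa(D+x)\big)\text{ for some }f\in\cF\Big)\le e^{-x}.
\]
\end{prop}

\begin{proof}
Put $y=D+x$, and fix $\rho\ge\sqrt{\kappa y}$. Let $\phi'$ be an independent copy of $\phi$, with corresponding $Z'$ and $Q'$.

\emph{Step 1: discarding implausible cells.} Definition~\ref{def}, applied to $\mu/\kappa$, gives at most $e^D$ cells of $\mu$-diameter at most $\rho$. Choose a representative $g$ in each. Call a cell \emph{plausible} if $\PP(\|g\|_{\tilde Z}\le2\rho)\ge e^{-3y}$. This is a deterministic property. If $f$ is in the cell of $g$ and $\|f\|_Z\le\rho$, then
\[
\|g\|_{\tilde Z}\le\|f\|_Z+\|f-g\|_\mu\le2\rho .
\]
So, outside an event of probability $e^{D-3y}\le e^{-2y}$, every $f$ with $\|f\|_Z\le\rho$ lies in a plausible cell.

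\emph{Step 2: a favourable copy.} Fix $f$ in a plausible cell, with representative $g$. By Lemma~\ref{ball}, $\PP(\|g\|_{Z'}\le C\rho)\ge e^{-Cy}$. The events $\{\|f-g\|_{Z'}\le2\rho\}$ and $\{\|G\|^2_{Z'}\le4\kappa H\}$ each have probability at least $1/2$. All three events are decreasing, so by (T4),
\[
\PP\big(\|f\|_{Z'}\le C_3\rho,\ \|G\|_{Z'}^2\le4\kappa H\big)\ge e^{-C_3y}.
\]
The variable $Q'(f)$ is the terminal value of a martingale with bracket $\|f\|_{Z'}^2$. By (T1), for a large enough $C_4$,
\begin{equation}\label{favourable}
\PP\big(\|f\|_{Z'}\le C_3\rho,\ \|G\|_{Z'}^2\le4\kappa H,\ |Q'(f)|\le C_4\rho\sqrt y\big)\ge\tfrac12e^{-C_3y}.
\end{equation}

\emph{Step 3: rotation.} The processes $U=(\phi+\phi')/\sqrt2$ and $V=(\phi-\phi')/\sqrt2$ are independent planar Brownian motions. We have $|U|^2+|V|^2=Z+Z'$ and
\[
Q(f)-Q'(f)=\int_0^1f\,U\cdot\mathrm dV+\int_0^1f\,V\cdot\mathrm dU .
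\]
Given $U$, the first integral falls under Lemma~\ref{dom} with $\nu=|U_u|^2\vd u$, on the event that $\|G\|^2_\nu\le5\kappa H$. The same holds for the second integral given $V$. Use the lemma with $5\kappa$ and $(C_3+2)y$ in place of $\kappa$ and $x$, and recall that $\kappa y\le\rho\sqrt{\kappa y}$. We obtain an event $\mathcal N$ of probability at most $2e^{-(C_3+2)y}$, outside which the following holds for all $f$:
\begin{equation}\label{rot}
\|G\|^2_{Z+Z'}\le5\kappa H\ \text{ and }\ \|f\|_{Z+Z'}\le(1+C_3)\rho\quad\Longrightarrow\quad|Q(f)-Q'(f)|\le C_5\rho\sqrt{\kappa y}.
\end{equation}

\emph{Step 4: removing the copy.} Let $\mathcal E$ be the event that $\|G\|_Z^2\le\kappa H$ and that some $f$ in a plausible cell satisfies
\[
\|f\|_Z\le\rho\quad\text{and}\quad|Q(f)|>(C_4+C_5)\rho\sqrt{\kappa y}.
\]
This event depends only on $\phi$. Given $\phi\in\mathcal E$, pick such an $f$. If $\phi'$ lies in the event of~\eqref{favourable} for this $f$, then~\eqref{rot} fails, so $\mathcal N$ occurs. By Fubini's theorem, $\frac12e^{-C_3y}\,\PP(\mathcal E)\le\PP(\mathcal N)$. Thus $\PP(\mathcal E)\le4e^{-2y}$.

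\emph{Step 5: peeling.} Apply Steps 1 and 4 with $\rho=2^j\sqrt{\kappa y}$, for $0\le j\le\lceil\frac12\log_2H\rceil$. There are at most $2D$ such values, so the total exceptional probability is at most $10De^{-2y}\le e^{-x}$. When $\|G\|_Z^2\le\kappa H$, every $f$ admits one of these values with $\|f\|_Z\le\rho\le2\|f\|_Z+\sqrt{\kappa y}$. The claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}

Define $\Xi$ as the smallest value in $[0,\infty]$ for which~\eqref{mainineq} holds. We must bound its tail.

\paragraph{Step 1: reduction to Brownian motion.}
We may condition on $X_0$. By monotone convergence, we may assume that there are finitely many classes, each finite. Replace $f$ by $h\cdot f\circ k$ and $G$ by $|h|\cdot G\circ k$, as in (T5). This preserves the martingales and the norms up to the time change, and it preserves the fixed-design bounds. So we may take $X=B=W$.

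Multiply all the functions by $\one_{\{|y|\le n,\ G(y)\le n\}}$. In the original time scale, the martingales and the norms converge as $n\to\infty$, locally uniformly in probability. The truncated envelope has a smaller norm than $G$. By Fatou's lemma along a subsequence, a tail bound for the truncated problems passes to the limit. We therefore assume that $G$ is bounded. We also assume that $G$ is not a.e.\ zero, since otherwise $\Xi=0$.

Write $A_t=\|G\|_t^2$. For $s\le t$, let $\Xi_{s,t}$ be the smallest $z\ge0$ such that
\[
|M_u(f)-M_s(f)|\le\omega\Big(\big(\|f\|_u^2-\|f\|_s^2\big)^{1/2},\ zD_m\Big)\qquad\text{for all }u\in[s,t],\ m,\ f\in\cF_m .
\]
It is continuous and nondecreasing in $t$. By~\eqref{subadd}, $\Xi_{0,t}\le\Xi_{0,s}+\Xi_{s,t}$.

\paragraph{Step 2: up to a first passage time.}
Suppose that $W_0=0$, that $G$ vanishes outside $[0,1]$, and that $\int_0^1(1-y)G(y)^2\vd y\le4H$. We claim that
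\begin{equation}\label{passage}
\PP(\Xi_{0,\tau_1}\ge C_6)\le1/64 .
\end{equation}
The function $y\mapsto\EE A_{\tau_y}=2\int_0^y(y-v)G(v)^2\vd v$ is continuous, nondecreasing and at most $8H$ on $[0,1]$. Choose levels $0=y_0<\dots<y_n=1$, with $n\le9H$, between which it increases by at most $1$. With $l_k=y_{k+1}-y_k$, this means
\begin{equation}\label{levels}
2l_k\int_0^{y_k}G(v)^2\vd v+2\int_{y_k}^{y_{k+1}}(y_{k+1}-v)G(v)^2\vd v\le1 .
\end{equation}
For $\tau_{y_k}\le t\le\tau_{y_{k+1}}$, write $M_t(f)=M_{\tau_{y_k}}(f)+N^-_t(f)+N^+_t(f)$, where
\[
N_t^-(f)=\int_{\tau_{y_k}}^t(f\one_{[0,y_k)})(W)\vd W,\qquad
N_t^+(f)=\int_{\tau_{y_k}}^t(f\one_{[y_k,y_{k+1}]})(W)\vd W .
\]
The three brackets add up to $\|f\|_t^2$.

Let $q\ge4$ be a universal constant, to be chosen. The event $\Omega_1=\{A_{\tau_1}\le qH\}$ fails with probability at most $8/q$. By (T3) and Doob's inequality, the local time accumulated during $[\tau_{y_k},\tau_{y_{k+1}}]$ is below $2qHl_k$ at all levels $v\le y_k$, except with probability $1/(qH)$. Let $\Omega_2$ be the event that this holds for every $k$. It fails with probability at most $9/q$.

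Fix $k$ and $m$. We use Lemma~\ref{dom} and Proposition~\ref{bessel} with $\kappa=2q$ and $x=qD_m$. In both, the second argument of $\omega$ is at most $z=Cq^2D_m$, and we may assume $z\ge1$.

\emph{First term.} By (T3) and Proposition~\ref{bessel}, on $\Omega_1$ and outside an event of probability $e^{-x}$, we have $|M_{\tau_{y_k}}(f)|\le\omega(\|f\|_{\tau_{y_k}},z)$ for all $f\in\cF_m$.

\emph{Second term.} Stop $N^-$ when the local time accumulated since $\tau_{y_k}$ first reaches $2qHl_k$ at some level $v\le y_k$. The stopped martingales satisfy the assumptions of Lemma~\ref{dom}, with $\nu$ equal to $2qHl_k$ times Lebesgue measure on $[0,y_k]$. Indeed, $\|G\|_\nu^2\le qH$ by~\eqref{levels}. So on $\Omega_2$, outside an event of probability $e^{-x}$, we have $|N^-_t(f)|\le\omega(\langle N^-(f)\rangle_t^{1/2},z)$ for all $t$ and $f$.

\emph{Third term.} By (T3), Proposition~\ref{bessel} applies to the terminal values $N^+_{\tau_{y_{k+1}}}(f)$. Let $S$ be the first time in $[\tau_{y_k},\tau_{y_{k+1}}]$ at which some $f\in\cF_m$ satisfies $|N_S^+(f)|\ge\omega(\langle N^+(f)\rangle_S^{1/2},9z)$, and pick such an $f$. From any starting point below $y_{k+1}$, the expected local time at $v$ before $\tau_{y_{k+1}}$ is at most $2(y_{k+1}-v)$. So, by~\eqref{levels}, the remaining increase of $\langle N^+(G)\rangle$ has conditional mean at most $1$.

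By the inequalities of Markov and Chebyshev, with conditional probability at least $1/2$, this increase is at most $4$ and $N^+(f)$ changes by at most $2$. If moreover $A_S\le qH$, then at time $\tau_{y_{k+1}}$ we have
\[
\langle N^+(G)\rangle\le2qH\qquad\text{and}\qquad|N^+(f)|>\omega\big(\langle N^+(f)\rangle^{1/2},z\big).
\]
This has probability at most $e^{-x}$. Hence the probability that $S$ exists and $\Omega_1$ holds is at most $2e^{-x}$.

We now sum over $k$ and $m$. Since $D_m\ge\log(eH)$ and $\sum_me^{-D_m}\le1$, the total exceptional probability is at most
\[
\frac{17}q+36H\sum_me^{-qD_m}\le\frac{17}q+36\,e^{1-q}.
\]
Choose $q$ so that this is at most $1/64$. Adding the three terms with~\eqref{subadd} proves~\eqref{passage}.

\paragraph{Step 3: up to an exit time.}
Let $W$ start from any point $x_0$. Choose $\rho>0$ such that $\int(\rho-|y-x_0|)^+G(y)^2\vd y=4H$, and let $\theta$ be the exit time from $(x_0-\rho,x_0+\rho)$. By translation and Brownian scaling, we may assume $x_0=0$ and $\rho=1$.

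Split each $f$ into its restrictions to $[0,1)$ and $(-1,0)$. Apply~\eqref{passage} to the first, and its mirror image to the second. With~\eqref{subadd}, this gives $\PP(\Xi_{0,\theta}\ge2C_6)\le1/32$.

We have $\EE_0A_\theta=4H$. From any point of $(-1,1)$, the expected local time at $y$ before $\theta$ is at most $2(1-|y|)$, so the mean of $A_\theta$ is at most $8H$. By the Markov property, $\EE_0A_\theta^2\le2\cdot4H\cdot8H$. The Paley--Zygmund inequality gives $\PP(A_\theta>2H)\ge1/16$. Thus, from every starting point,
\begin{equation}\label{success}
\PP\big(A_\theta>H\ \text{ and }\ \Xi_{0,\theta}<2C_6\big)\ge1/32 .
\end{equation}

\paragraph{Step 4: iteration.}
Let $S_0=0$ and $S_{j+1}=\inf\{t>S_j:\Xi_{S_j,t}\ge2C_6\}$. By~\eqref{success} and the strong Markov property, $\PP(S_j<\infty,\ A_{S_j}\le H)\le(31/32)^j$. If $\Xi>2C_6j$, there is a time $t$ with $A_t\le H$ and $\Xi_{0,t}>2C_6j$. Subadditivity then forces $S_j\le t$. Hence $\PP(\Xi>2C_6j)\le(31/32)^j$ for every $j$, which proves the theorem. \qed

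\subsection{Proof of Theorem~\ref{count}}\label{pf:count}

Since $\gamma_j\in[0,1]$, we have $w\fs^2\le1$, $w\fb^2\le1$, and $\sqrt w\,|\beta|\le1$ on $\cB_k$.

We first bound the entropy. Let $\nu$ be a probability measure and $\varepsilon\in(0,1]$. Cut the line into $p\le C(k+1)/\varepsilon^2$ intervals, each of which is a single point or has mass at most $\varepsilon^2/(k+1)$. Represent each $\beta\in\cB_k$ with exactly $k$ thresholds. Record the intervals containing them, and the coefficients up to $K\varepsilon$. Two drifts with the same record differ, after multiplication by $\sqrt w$, by at most $\varepsilon$ outside a set of mass $\varepsilon^2$, and by at most $2$ on that set. The number of records is at most
\[
\binom{p+k}{k}(3/\varepsilon)^{2(k+1)}\le(C/\varepsilon)^{4(k+1)} .
\]
By~\eqref{examples}, $D_k=C_1(k+1)\log(eT)$ is a fixed-design bound. Taking $C_1\ge1$ ensures $\sum_ke^{-D_k}\le1$.

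Work on the event $\{6\Xi\le\Lambda\}$. The path spends no time at the thresholds, so $\fb$ is a limit for $|\cdot|_T$ of elements of $\cB_d$. Letting $\beta'$ run along such a sequence in~\eqref{star} gives
\begin{equation}\label{starstar}
\cL_T(\beta)\le\cL_d^*-\frac14|\beta-\fb|_T^2+\Lambda(D_l+D_d)\qquad\text{for all $l$ and }\beta\in\cB_l .
\end{equation}
Thus $\cL_l^*-\cL_d^*\le2\Lambda D_l$ for $l>d$, that is, $\hat d\le d$. By the definition of $\hat d$, $\cL_T(\hat\beta)\ge\cL_d^*-2\Lambda D_d-1$. Then~\eqref{starstar} gives $|\hat\beta-\fb|_T^2\le16\Lambda D_d+4\le20\Lambda D_d$. This proves (a).

If $\hat\beta$ has no threshold in $J$, it is affine there. Rescale $J$ to $(-1,1)$. Since the functions $1$, $v$, $\one_{v>0}$ and $v\one_{v>0}$ are linearly independent,
\[
|\hat\beta-\fb|_T^2\ge\lambda_T(J)\int_J(\hat\beta-\fb)^2\vd v\ge c\,\lambda_T(J)\big(\delta_r^2u+\delta_r'^{\,2}u^3\big).
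\]
Together with (a), this contradicts~\eqref{visible}, which proves (b). Item (c) follows from (a) and (b). \qed

\subsection{Proof of Proposition~\ref{scan}}

Let $T=N\Delta$, take $g$ as in (T6), and put $\varkappa(\mathrm dy)=g(y,y)\,\mathsf m(\mathrm dy)$.

\begin{lemma}\label{visits}
If $J$ is an interval with $\varkappa(J)\le\Delta/4$, then $\sup_x\EE_x\,n(J)\le C$.
\end{lemma}

\begin{proof}
By monotone convergence, we may assume that $J=[l,l']$ lies in the interior of the state space. A boundary point contributes only through $i=0$. Let $\theta$ be the hitting time of $\{l,l'\}$. Let $J_l$ be the set of $y\in J$ with $\PP_y(X_\theta=l)\ge1/2$, and define $J_{l'}$ likewise. These two closed sets cover $J$, so by symmetry it suffices to bound
\[
U(x)=\sup_{0\le s<\Delta}\EE_x\sum_{i\ge0}e^{-(s+i\Delta)/T}\,\one_{J_l}(X_{s+i\Delta}).
\]
The number $U^*=\sup_xU(x)$ is finite. By the strong Markov property, it equals $\sup_{J_l}U$.

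For $y\in J$,
\begin{equation}\label{exit}
\EE_y\int_0^\theta e^{-t/T}\vd t\le\int_Jg(y,v)\,\mathsf m(\mathrm dv)\le\varkappa(J)\le\Delta/4 .
\end{equation}
Hence $\EE_y[1-e^{-\theta/T}]\le1/4$. For $y\in J_l$ it follows that $\EE_ye^{-\tau_l/T}\ge1/4$, and so $g(l,l)\le4g(y,l)\le4g(y,y)$.

In $U(l)$, bound the term $i=0$ by $1$. For the other terms, use (T6), the Cauchy--Schwarz inequality in $i$, and the comparison of a decreasing series with an integral. This gives
\[
U(l)\le1+\frac1\Delta\int_{J_l}\sqrt{g(l,l)g(y,y)}\ \mathsf m(\mathrm dy)\le2 .
\]
Now let $y\in J_l$. By~\eqref{exit}, the terms before $\theta$ contribute at most $2$ to $U(y)$. The later terms contribute at most $\EE_yU(X_\theta)\le U(l)+U^*/2$. Thus $U^*\le4+U^*/2$, and $U^*\le8$.
\end{proof}

We turn to the proposition. Condition on $X_0=x_0$, and consider the interval
\[
R=\{y:\EE_{x_0}e^{-\tau_y/T}\ge\alpha/20\}.
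\]
By continuity of the paths, $X$ leaves $R$ before time $T$ with probability at most $2e\alpha/20\le\alpha/3$. By (T6),
\[
\varkappa(R)\le\frac{20}\alpha\int g(x_0,y)\,\mathsf m(\mathrm dy)=\frac{20T}\alpha .
\]
So $R$ can be cut into at most $81N/\alpha$ intervals, called cells, of $\varkappa$-mass at most $\Delta/4$. For $y\ge1$ we have three bounds.
\begin{itemize}
\item For a cell $J$, Lemma~\ref{visits} and the strong Markov property give $\PP(n(J)>Cy)\le e^{-y}$.
\item For a cell $J$, we have $\PP\big(\sum_{i<N}\one_J(X_{t_i})|\epsilon_{i+1}|>2n(J)+y\big)\le e^{-y}$, because $\EE[e^{|\epsilon_{i+1}|}\mid\mathcal G_{t_i}]\le e^2$.
\item For a union $J$ of consecutive cells and $1\le n\le N$, the exponential supermartingale gives $\PP\big(n(J)=n,\ |\sum_{i<N}\one_J(X_{t_i})\epsilon_{i+1}|>\sqrt{2ny}\big)\le2e^{-y}$.
\end{itemize}
There are at most $C(N/\alpha)^3$ such events. With $y=C\Lambda_N$, their union has probability at most $\alpha/2$. Finally, the intersection of any interval with $R$ is a union of consecutive cells and of parts of at most two other cells. Each of these two parts contributes at most $C\Lambda_N$. \qed

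\subsection{Proof of Theorem~\ref{disc}}

On $[-K-1,K+1]$ we have $|\fb|\le K'$ and $\fs\le K'$. The assumption $\eta\le1$ implies $K\Delta\le1$ and $K'\Delta\le\eta/4$. Let $\theta_i$ be the first time after $t_i$ at which $|X_t-X_{t_i}|=\eta$. By (T1), the probability that $|X_{t_i}|\le K$ and $\theta_i\le t_{i+1}$ for some $i<N$ is at most $2Ne^{-9\Lambda_N/2}\le\alpha/2$. The variables
\[
\epsilon_{i+1}=\frac{\one_{|X_{t_i}|\le K}}{eK'\sqrt\Delta}\int_{t_i}^{t_{i+1}\wedge\theta_i}e^{-b(X_{t_i})(t_{i+1}-s)}\,\fs(X_s)\vd B_s
\]
satisfy the assumption of Proposition~\ref{scan}, which we apply with $\alpha/2$. We work outside the two exceptional events.

Suppose that $X_{t_i}\in[-K,K]$ is at distance greater than $\eta$ from all drift thresholds, in a regime with coefficients $(a_j,b_j)$. The drift is then affine along the path on $[t_i,t_{i+1}]$. Solving the linear equation gives the exact identity
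\[
Y_i=\ell_j(X_{t_i})+\frac{eK'}{\sqrt\Delta}\,\epsilon_{i+1},\qquad
\ell_j(x)=c_j(a_j-b_jx),\qquad c_j=\int_0^1e^{-b_j\Delta v}\vd v,
\]
where $|c_j-1|\le K\Delta$. So~\eqref{test} holds with $\ell=\ell_j$ for every interval $J'\subset[-K,K]$ of that regime at distance greater than $\eta$ from the drift thresholds. This proves (a).

For (b), note that $|\delta_r|+|\delta_r'|u$ is bounded in terms of $K$, and that $\Delta\le1$. For $C(K)$ large, the hypothesis therefore forces $n\ge\Lambda_N$. Suppose that $J$ is not rejected, and let $\ell$ satisfy~\eqref{test} on $J$. Let $\ell_-$ and $\ell_+$ be the functions $\ell_j$ on the two sides of $r$.

On each of the four intervals, subtract the two versions of~\eqref{test} and divide by $n(J')$. At the mean of the observations in that interval, we find
\[
|\ell-\ell_\pm|\le\varepsilon:=CK'\sqrt{\Lambda_N/(n\Delta)} .
\]
On each side of $r$, the two means are at least $u/4$ apart, and one of them is within $u/2$ of $r$. So $\ell-\ell_\pm$ has slope at most $8\varepsilon/u$ in absolute value, and $|(\ell-\ell_\pm)(r)|\le5\varepsilon$. Taking the difference of the two sides and using $|c_j-1|\le K\Delta$, we obtain
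\[
|\delta_r|+|\delta_r'|u\le26\varepsilon+CK^3\Delta .
\]
This contradicts the hypothesis when $C(K)$ is large enough. \qed

\end{document}
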